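# Estimating the parameters of a Gibbs distribution when the energies are hidden

Claude

*Autonomous unpublished manuscript*

## Abstract

Black-box algorithms for the partition function and the counts of a Gibbs distribution use the energy of each sample and ignore its identity. We study the opposite oracle. It takes an inverse temperature and returns the *label* of a sample, but not its energy. There are at most $N$ states, and $\tilde O$ hides logarithmic factors in $N$, the accuracy and the energy range.

All values of the log partition function on a bounded temperature interval, and the entropy, can be estimated to error $\varepsilon$ with $\tilde O(\sqrt N/\varepsilon+1/\varepsilon^2)$ samples. This is optimal up to logarithmic factors. At a single temperature, the entropy needs $\Omega(N/\log N)$ samples.

The counts are polynomially harder, but still cost polynomially less than $N$. Suppose the bound on the energy range is at least $\lceil 3\log^2N\rceil$ and at most polynomial in $N$. Then learning the sorted probability vector to a small fixed $\ell_1$ error $\varepsilon$ takes $N^{1-\Theta(\varepsilon)}$ samples. For integer energies, with queries allowed at all temperatures, learning the law of the energy at a small fixed inverse temperature $\beta$ to constant accuracy takes $N^{1-\beta/(2\pi)+O(\beta^2)}$ samples. Our algorithms are non-adaptive, and our lower bounds hold for adaptive algorithms.

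## 1 Introduction

The standard reductions from counting to Gibbs sampling look at one feature of each sample, its energy. We ask what can be estimated when this is the one feature we cannot see.

Let $\Omega$ be an unknown nonempty subset of $\{1,\dots,N\}$, and let $H:\Omega\to[0,n]$ be an unknown Hamiltonian with $\min H=0$. The bounds $N$ and $n$ are known. For $\beta\ge0$, the Gibbs distribution and its partition function are
$$\mu^\Omega_\beta(\omega)=\frac{e^{-\beta H(\omega)}}{Z(\beta)},\qquad Z(\beta)=\sum_{\omega\in\Omega}e^{-\beta H(\omega)} .$$
Following Harris & Kolmogorov [10], up to the sign of $\beta$, we call $c_x=|H^{-1}(x)|$ the *counts* and $\mu_\beta(x)=c_xe^{-\beta x}/Z(\beta)$ the *gross distribution*. In the *integer setting* $H$ is integer-valued. The unrestricted case is the *continuous setting*.

The oracle of [10] draws from the gross distribution. With it, and with energies in $\{0\}\cup[1,n]$, all partition ratios can be estimated from $O(\min\{q^2,q\log n\}/\varepsilon^2)$ samples, where $q\le\log N$ bounds the variation of $\log Z$. The same paper estimates every count that is visible at some temperature. Guo et al. [8] recently proved a matching lower bound for a single ratio.

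We consider instead the *label oracle*: on query $\beta\ge0$, it returns $\omega\sim\mu^\Omega_\beta$ and nothing else. An idealized example is a softmax model that lets the user set the temperature but does not disclose its logits.

Write $p=\mu_1^\Omega$; any other reference temperature is handled by rescaling $H$. A query $s$ samples from the distribution proportional to $p^s$, whose normalizing constant is
$$M(s)=\sum_{\omega\in\Omega}p(\omega)^s=\frac{Z(s)}{Z(1)^s}.$$

The *cost* of an algorithm is its expected number of queries, and algorithms must succeed with probability at least $0.9$. We assume that $n\ge2$, that $\varepsilon\in(0,\frac12)$, and that $N$ exceeds a large absolute constant. The notation $\tilde O$ hides factors polynomial in $\log(nN/\varepsilon)$. All our algorithms choose their queries in advance. All our lower bounds allow adaptive queries at arbitrary $\beta\ge0$.

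### 1.1 Our contributions

Let $P^{\varepsilon}_{\tt part}$ be the problem of estimating $\log M(s)$ to additive error $\varepsilon$, simultaneously for all $s\in[0,1]$. We determine its cost up to logarithmic factors.

**Theorem 1.**

(a) With cost $\tilde O(\sqrt N/\varepsilon+1/\varepsilon^2)$ and queries in $[0,1]$, we can solve $P^\varepsilon_{\tt part}$ and estimate the Shannon entropy of $p$ to error $\varepsilon$. With the same cost and queries up to $O(\varepsilon^{-1}\log N)$, we can estimate $\log Z(\beta)$ to error $\varepsilon$ for all $\beta\in[0,1]$.

(b) For $\varepsilon$ below an absolute constant, estimating any one of $\log M(\frac12)$, $\log Z(1)$ or the entropy to error $\varepsilon$ requires cost $\Omega(\sqrt N/\varepsilon+1/\varepsilon^2)$.

Next we turn to the counts. Hidden real energies cannot be recovered exactly, so we need a metric that lets them move slightly. For finite lists $u,u'$ of nonnegative numbers, let $\operatorname{dist}(u,u')$ be their $\ell_1$ distance after padding with zeros and sorting. Equivalently, it compares cumulative counts:
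$$\operatorname{dist}(u,u')=\int_0^\infty\bigl|\#\{i:u_i>y\}-\#\{i:u'_i>y\}\bigr|\,dy. \tag{1}$$
Let $P^\varepsilon_{\tt sorted}$ be the problem of finding a list $\hat p$ with $\operatorname{dist}(\hat p,p)\le\varepsilon$. Here the accuracy appears in the exponent.

**Theorem 2.**

(a) There is an absolute constant $a_0>0$ such that $P^\varepsilon_{\tt sorted}$ can be solved with cost $\tilde O(N^{1-a_0\varepsilon}/\varepsilon^2)$ and queries in $[0,1]$.

(b) For $\varepsilon\le1/11$ and $n\ge\lceil3\log^2N\rceil$, it requires cost $\Omega(N^{1-3\varepsilon}/\log N)$.

In the integer setting we can ask for the gross distribution itself. Let $P^{\beta,\varepsilon}_{\tt gross}$ be the problem of finding a vector $\hat\mu$ with $\frac12\|\hat\mu-\mu_\beta\|_1\le\varepsilon$. Together with $Z(\beta)$, a solution approximates every count $c_x$ for which $\mu_\beta(x)\gg\varepsilon$. Define
$$\theta(\beta)=1-\frac4\pi\arctan e^{-\beta/2}=\frac\beta\pi+O(\beta^3).$$

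**Theorem 3.** Fix $\beta\in(0,1]$ and $\varepsilon\in(0,\frac14]$, let $\theta=\theta(\beta)$, and let $N$ be sufficiently large in terms of $\beta$ and $\varepsilon$. In the integer setting:

(a) $P^{\beta,\varepsilon}_{\tt gross}$ can be solved with cost $\tilde O(N^{1-\theta/(2+2\theta)})$, using queries in $[0,\infty)$.

(b) For $n\ge\lceil3\log^2N\rceil$, it requires cost $\Omega(N^{1-\theta/(2-\theta)}/\log N)$.

Both exponents are $1-\frac{\beta}{2\pi}+O(\beta^2)$.

We do not determine the $O(\beta^2)$ term, or the best constant in the exponent of Theorem 2. We bound only the number of queries. In particular, Sections 5–7 search for a list consistent with the data, and we make no claim about the running time of that search.

### 1.2 Consequences for distribution estimation

With samples from $p$ alone, the problems above are well understood. For a small fixed $\varepsilon$, the entropy, the distance to the uniform distribution and the sorted distribution each need $\Theta(N/\log N)$ samples [9, 13, 16, 17, 18]. The Rényi entropy of order $s\in(0,1)$, which is $\log M(s)/(1-s)$, needs $N^{1/s-o(1)}$ samples [1]. These lower bounds persist for $n=O(\log N)$, since polynomially small probabilities can be dropped.

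A choice of temperature gives a polynomial saving for every one of these problems, and it separates problems that were equally hard. The entropies drop to $\tilde O(\sqrt N)$, while the sorted distribution does not. The distance to uniformity falls on the easy side.

**Theorem 4.** The total variation distance between $p$ and the uniform distribution on $\{1,\dots,N\}$ can be estimated to error $\varepsilon$ with queries in $[0,1]$ and cost $\exp(\exp(O(1/\varepsilon)))\cdot\sqrt N\operatorname{polylog}(nN)$.

We do not claim that this dependence on $\varepsilon$ is optimal.

Other stronger oracles have been studied, such as those that reveal probabilities [3] or sample conditionally on a chosen set [4, 5]. The label oracle does neither. The recent paper [2] treats the reverse task of simulating tempered samples from ordinary ones. We know of no earlier sample-complexity bounds for estimation with the label oracle.

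### 1.3 Overview

**The partition function.** At three equally spaced temperatures, the square of the middle Gibbs distribution is proportional to the product of the outer two. The constant of proportionality is the curvature that appears in the analysis of Huber's Paired Product Estimator [11]. We estimate it as a ratio of two collision counts, and then add up curvatures to recover $\log M$.

Estimating entropy by collisions goes back to Ma [14]. Our identity holds state by state, so we may weight the collisions freely. We choose the weights from a pilot sample, in the manner of the flattening technique of Diakonikolas & Kane [7].

**The counts.** States of probability above roughly $K/N$ can be found and measured individually with $\tilde O(N/K)$ samples. This split into heavy and light states is standard, as is the use of $k$-fold collisions to estimate $k$-th power sums [1, 9, 16].

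The new point is that $k$-fold collisions at inverse temperature $s/k$ give the power sum of any *real* order $s$. We thus learn a bounded analytic function on the positive axis, to polynomial accuracy. Continuing it to the line $\operatorname{Re}s=1$ gives the Fourier transform of the light part of the gross distribution. The exponents in Theorems 2 and 3 come from the harmonic measures that govern this continuation. Analytic continuation has been used in a similar way for population recovery [6, 15].

**Lower bounds.** We use two priors with nearly equal generating functions, a variant of the moment-matching method [16, 18]. To handle adaptive temperatures we run the oracle in continuous time, where the energies remain independent given the transcript.

## 2 Preliminaries

Let $\Lambda=\log N$, $z=\log Z$ and $\zeta=\log M$, so that $\zeta(s)=z(s)-sz(1)$. The function $z$ is convex and non-increasing, with values in $[0,\Lambda]$. Hence
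$$|z'(s)|\le\min\{n,\Lambda/s\},\qquad |\zeta'(s)|\le\min\{n,\Lambda/s\}+\Lambda. \tag{2}$$
The *curvature* of an interval is $\kappa(a,b)=z(a)-2z(\frac{a+b}2)+z(b)$. It is unchanged if $z$ is replaced by $\zeta$. By (2),
$$0\le\kappa(a,b)\le z(a)-z(\tfrac{a+b}2)\le\tfrac{b-a}2\min\{n,\Lambda/a\}. \tag{3}$$
We will also use $\theta(0)=0$ and $\theta'(\beta)=1/(\pi\cosh(\beta/2))\le1/\pi$.

### 2.1 Statistical sampling

The procedure ${\tt Sample}(\beta,m)$ makes a Poisson$(m)$ number of queries at $\beta$ and returns the multiplicities $X_\omega$. These are independent Poisson variables with means $m\mu_\beta^\Omega(\omega)$.

Write $X^{\underline k}=X(X-1)\cdots(X-k+1)$. For independent Poisson variables $X,X'$ with means $\lambda,\lambda'$, we have $\mathbb E X^{\underline k}=\lambda^k$ and
$$\operatorname{Var}(XX')=\lambda\lambda'(1+\lambda+\lambda'),\qquad \operatorname{Var}(X^{\underline k})=\sum_{j=1}^k\binom kj^2j!\,\lambda^{2k-j}. \tag{4}$$

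For a fixed set $S$ of labels, the empirical frequencies from $m$ samples have expected $\ell_1$ error at most $\sqrt{|S|/m}$ on $S$.

Each of our algorithms relies on polylogarithmically many scalar estimates. By taking medians of independent repetitions, we can ensure that all of them succeed with probability $0.99$, at a cost hidden by $\tilde O$. We do so without further comment.

### 2.2 Interpolation and continuation

The next two lemmas are classical. Proofs are in Appendix A.

**Lemma 5.** Let $I$ be a real interval of length $2\ell$. Let $\Phi$ be analytic, with $|\Phi|\le B$, on the open disc of radius $3\ell$ about the midpoint of $I$. Let $\delta\in(0,\frac12)$ and $d=\lceil\log_2(1/\delta)\rceil$. Suppose that a polynomial $P$ of degree at most $d$ is within $O(\delta B)$ of $\Phi$ at the $d+1$ Chebyshev nodes of $I$. Then on $I$,
$$|P-\Phi|=O(d\delta B),\qquad |P'-\Phi'|=O(d^3\delta B/\ell).$$

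**Lemma 6.** Let $D$ be entire, let $x,\delta>0$, and let $t$ be real.

(a) If $|D|\le2$ for $\operatorname{Re}s\ge0$ and $|D|\le2\delta$ on $[0,\infty)$, then $|D(x+it)|\le2\delta^{(2/\pi)\arctan(x/|t|)}$.

(b) If in addition $|D|$ has period $2\pi i/\beta$, then $|D(x+it)|\le2\delta^{\theta(\beta x)}$.

(c) If $|D|\le2$ for $0\le\operatorname{Re}s\le1$ and $|D|\le2\delta$ on $[0,1]$, then $|D(\frac12+it)|\le2\delta^{\exp(-\pi|t|)}$.

## 3 Solving $P^\varepsilon_{\tt part}$

### 3.1 The paired collision estimator

> **Algorithm 1:** ${\tt Curvature}(a,b,m)$
>
> 1. Call ${\tt Sample}(\cdot,m)$ at each of $a$, $\frac{a+b}2$ and $b$. Let $P_\omega$ be the total multiplicity of $\omega$, and set $w_\omega=1/(1+P_\omega)$.
> 2. Draw $X,X'\leftarrow{\tt Sample}(\frac{a+b}2,m)$, $Y\leftarrow{\tt Sample}(a,m)$ and $Y'\leftarrow{\tt Sample}(b,m)$, independently.
> 3. Return $\log(A/B)$, where $A=\sum_\omega w_\omega X_\omega X'_\omega$ and $B=\sum_\omega w_\omega Y_\omega Y'_\omega$.

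**Lemma 7.** Suppose $\kappa(a,b)\le1$. For a suitable $m=O(\sqrt N/\varepsilon+1/\varepsilon^2)$, Algorithm 1 estimates $\kappa(a,b)$ to error $\varepsilon$ with probability at least $0.9$. The value $z(0)$ can be estimated with the same cost and guarantee.

*Proof.* Let $f,g,h$ be the Gibbs distributions at $a,\frac{a+b}2,b$, and let $\kappa=\kappa(a,b)$. At every state, $g^2=e^{\kappa}fh$. We suppress the index $\omega$; all sums are over $\Omega$. Let $y=m(f+g+h)$ be the mean of $P$, and define
$$W=\sum wm^2g^2,\qquad V=2\sum w^2m^2g^2(1+y),\qquad W_0=\sum\frac{m^2g^2}{1+y}.$$
Conditional on Line 1, we have $\mathbb EA=W$ and $\mathbb EB=e^{-\kappa}W$. By (4), both conditional variances are at most $V$.

Since $w^2\le 2/((P+1)(P+2))$, we have $\mathbb Ew^2\le\min\{1,2/y^2\}\le6/(1+y)^2$. Thus $\mathbb EV\le12W_0$.

By Cauchy–Schwarz,
$$W_0^2\le W\sum\frac{m^2g^2}{w(1+y)^2}.$$
The last sum has expectation $W_0$, because $\mathbb E[1/w]=1+y$. Thus $\mathbb E[1/W]\le1/W_0$. Applying Cauchy–Schwarz again,
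$$m^2=\Bigl(\sum mg\Bigr)^2\le W_0\sum(1+y)\le W_0(N+3m).$$

By Markov's inequality, with probability at least $0.96$ we have both $V\le600W_0$ and $W\ge W_0/50$. In that case $A$ and $B$ have conditional relative variance $O(1/W_0)=O(N/m^2+1/m)$. Chebyshev's inequality gives the first claim.

For $z(0)=\log|\Omega|$, draw $X,X'\leftarrow{\tt Sample}(0,m)$. Then $\sum XX'$ has mean $m^2/|\Omega|$ and relative variance $|\Omega|/m^2+2/m$. ∎

### 3.2 From curvatures to the partition function

**Proposition 8.** For any given $s\in[0,1]$, we can estimate $\zeta(s)$ to error $\varepsilon$ with cost $\tilde O(\sqrt N/\varepsilon+1/\varepsilon^2)$ and queries in $[0,1]$.

*Proof.* Up to error $\varepsilon/2$, we will write $\zeta(s)$ as a linear combination of $z(0)$ and curvatures that are at most $1$. The number of terms and the sum of the absolute coefficients will be polylogarithmic. It then suffices to apply Lemma 7 with accuracy $\varepsilon/\operatorname{polylog}(nN/\varepsilon)$.

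First consider an interval $[a,b]$ with $b\le3a$. Divide it into $2J$ equal parts by points $t_{-J},\dots,t_J$, where $J=\lceil\Lambda\rceil$. Then
$$\kappa(a,b)=\sum_{|i|<J}(J-|i|)\,\kappa(t_{i-1},t_{i+1}),$$
and each curvature on the right is at most $1$ by (3).

Next consider an interval that starts at $0$. Expanding the definitions gives
$$\kappa(0,4a)=\kappa(0,2a)+2\kappa(a,3a)+\kappa(2a,4a).$$
The last two intervals are of the first kind. We iterate this identity $O(\log(nN/\varepsilon))$ times and discard the remainder, using $\kappa(0,b)\le bn$.

Finally, by (2) we may round $s$ to a dyadic rational with $O(\log(nN/\varepsilon))$ bits. Start from $\zeta(0)=z(0)$ and $\zeta(1)=0$, and bisect towards $s$ using
$$\zeta(\tfrac{a+b}2)=\tfrac12\bigl(\zeta(a)+\zeta(b)-\kappa(a,b)\bigr).$$
Every dyadic interval is of one of the two kinds above. The error at a midpoint is at most the larger error at the endpoints plus the error in one curvature, so errors accumulate only additively. ∎

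*Proof of Theorem 1(a).* Let $s_0=\varepsilon/(2(n+\Lambda))$. For $s\le s_0$, an estimate of $\zeta(0)$ suffices, by (2).

Cover $[s_0,1]$ by $O(\Lambda\log(1/s_0))$ intervals $[x-\ell,x+\ell]\subseteq[0,1]$ with $\ell=x/(8\Lambda)$. By (2), $|\zeta'|\le3\Lambda/x$ on $[x-3\ell,x+3\ell]$, so $M=\Theta(M(x))$ there. Since $|M(s)|\le M(\operatorname{Re}s)$, Lemma 5 applies to $M$ with $B=O(M(x))$.

Estimate $M$ at the nodes by Proposition 8, to relative error $\delta=\varepsilon/\operatorname{polylog}(N/\varepsilon)$, and interpolate. This solves $P^\varepsilon_{\tt part}$. On the interval ending at $1$ we have $B=O(1)$ and $\ell=\Theta(1/\Lambda)$. So Lemma 5 also gives the entropy, which is $-M'(1)$.

For the last claim, apply this algorithm with accuracy $\varepsilon/2$ to the Hamiltonian $bH$, where $b=2\Lambda/\varepsilon$. It estimates $z(\beta)-\beta z(b)/b$ for all $\beta\le b$. For $\beta\le1$ we have $0\le\beta z(b)/b\le\varepsilon/2$. ∎

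## 4 Power sums of the light states

Fix a parameter $K\in[1,N^{1/4}]$, and set
$$\tau=K/N,\qquad\eta=K/\sqrt N.$$
A *light list* is a list $u$ of at most $N$ numbers in $(0,\tau]$. For such a list, define
$$G_u(s)=\frac1N\sum_j(u_j/\tau)^s,\qquad\phi_u(t)=\sum_ju_j^{1+it}.$$
Note that $|G_u(s)|\le1$ for $\operatorname{Re}s\ge0$.

> **Algorithm 2:** ${\tt LightSums}(K)$
>
> 1. Make $\lceil3e\Lambda/\tau\rceil$ queries at $\beta=1$, and let $S$ be the set of labels seen.
> 2. Cover $[1/\Lambda,\Lambda]$ by $O(\log\Lambda)$ intervals $[2^j,2^{j+1}]$. In each, take the nodes of Lemma 5 for $\delta=\eta/\Lambda^2$.
> 3. For each node $s$, set $k=\lceil s\rceil$, $a=s/k$ and $m=k^2/\tau$, and do the following.
>    - Estimate $\log M(a)$ to error $\eta/\Lambda^3$ by Proposition 8, obtaining $\hat M(a)$.
>    - Let $\bar U$ be the mean of $O(\Lambda^4)$ independent copies of $U=(N\tau^sm^k)^{-1}\sum_{\omega\notin S}X_\omega^{\underline k}$, where $X\leftarrow{\tt Sample}(a,m)$.
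>    - Set $\hat G(s)=\hat M(a)^k\,\bar U$.
> 4. Extend $\hat G$ to $[1/\Lambda,\Lambda]$ by interpolation, and set $\hat G(s)=0$ for $s>\Lambda$. Return $S$ and $\hat G$.

**Lemma 9.** Algorithm 2 has cost $\tilde O(N/K)$, makes its queries in $[0,1]$, and returns $|S|=O(N\Lambda/K)$. Let $u=(p(\omega))_{\omega\in\Omega\setminus S}$. With probability at least $0.98$, all entries of $u$ are at most $\tau/e$, and $|\hat G-G_u|\le\eta$ on $[1/\Lambda,\infty)$.

*Proof.* Each call to Proposition 8 costs $\tilde O(\sqrt N/\eta+1/\eta^2)=\tilde O(N/K)$. The remaining cost is also $\tilde O(N/K)$, since $k=O(\Lambda)$.

A state with $p(\omega)>\tau/e$ is missed at Line 1 with probability at most $N^{-3}$. Suppose that none is missed, and condition on $S$.

At Line 3, $X_\omega$ has mean $mp(\omega)^a/M(a)$. Hence $\mathbb E[M(a)^kU]=G_u(s)$. For the variance, we use (4) together with $p(\omega)\le\tau$ and $M(a)\le N^{1-a}$. For each $\omega\in\Omega\setminus S$,
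$$\operatorname{Var}\Bigl(\frac{M(a)^kX_\omega^{\underline k}}{m^k}\Bigr)=\sum_{j=1}^k\binom kj^2j!\;p(\omega)^{a(2k-j)}\Bigl(\frac{M(a)}m\Bigr)^j\le\tau^{2s}\sum_{j=1}^k\frac1{j!}\Bigl(\frac{k^2N^{1-a}}{m\tau^a}\Bigr)^j.$$
The last bracket equals $K^{1-a}$, and $(1-a)k=k-s\le1$. So this variance is at most $2K\tau^{2s}$. Summing over at most $N$ states gives
$$\operatorname{Var}(M(a)^kU)\le2K/N\le2\eta^2.$$
After averaging and median amplification, $M(a)^k\bar U$ is therefore within $\eta/\Lambda^2$ of $G_u(s)$. Since $k=O(\Lambda)$ and $G_u(s)\le1$, replacing $M(a)$ by $\hat M(a)$ adds an error $O(\eta/\Lambda^2)$.

For each interval of Line 2, the disc in Lemma 5 lies in the right half-plane, so we may take $B=1$. As $d=O(\Lambda)$, the interpolation error is $O(\eta/\Lambda)$, which is at most $\eta$. Finally, for $s>\Lambda$ we have $0\le G_u(s)\le e^{-s}\le\eta$. ∎

The next proposition converts real power sums into Fourier information.

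**Proposition 10.** Let $u,u'$ be light lists with $|G_u-G_{u'}|\le4\eta$ on $[1/\Lambda,\infty)$.

(a) For $T\ge1$ and $|t|\le T$, we have $|\phi_u(t)-\phi_{u'}(t)|\le4K\eta^{1/(4T)}$.

(b) Suppose that all entries of both lists lie in $\{ce^{-\beta j}:j\in\mathbb Z\}$, for some $c>0$ and $\beta\in(0,1]$. Then $|\phi_u(t)-\phi_{u'}(t)|\le8K\eta^{\theta(\beta)}$ for all real $t$.

*Proof.* Let $D(s)=(G_u-G_{u'})(s+1/\Lambda)$ and $x=1-1/\Lambda$. Then
$$|\phi_u(t)-\phi_{u'}(t)|=K\,|D(x+it)|.$$
We apply Lemma 6 with $\delta=2\eta$.

For (a), the exponent is at least $\frac2\pi\arctan\frac1{2T}\ge\frac1{4T}$.

For (b), a shift of $s$ by $2\pi i/\beta$ multiplies $G_u$ and $G_{u'}$ by the same number of modulus one. So $|D|$ is periodic. The exponent is $\theta(\beta x)\ge\theta(\beta)-1/(\pi\Lambda)$, and $\eta^{-1/(\pi\Lambda)}\le2$ because $\eta\ge N^{-1/2}$. ∎

## 5 Solving $P^\varepsilon_{\tt sorted}$ in the continuous setting

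Let $\chi$ be the probability density on $\mathbb R$ proportional to $(\sin(x/4)/x)^4$. Its Fourier transform is supported in $[-1,1]$. Fix a constant $C\ge\max\{1,\int|x|\chi(x)\,dx\}$, and set
$$T=16C/\varepsilon,\qquad K=N^{1/(32T)}.$$

> **Algorithm 3:** Solving $P^\varepsilon_{\tt sorted}$
>
> 1. If $K\le\Lambda^4$, return the empirical distribution of $O(N/\varepsilon^2)$ samples from $p$.
> 2. Otherwise, set $(S,\hat G)\leftarrow{\tt LightSums}(K)$.
> 3. Choose any light list $u'$ with sum at most $1$ and with $|G_{u'}-\hat G|\le\eta$ on $[1/\Lambda,\infty)$.
> 4. Estimate $p$ on $S$ from $O(N\Lambda/(K\varepsilon^2))$ fresh samples. Return these estimates together with $u'$.

*Proof of Theorem 2(a).* In both branches the cost is $\tilde O(N/(K\varepsilon^2))$. This is the claimed bound with $a_0=1/(512C)$. Line 1 is correct by the bound on empirical frequencies.

Suppose then that $K>\Lambda^4$, which implies $1/\varepsilon\le T\le\Lambda$. With probability at least $0.99$, Line 4 has $\ell_1$ error at most $\varepsilon/2$ on $S$. Assume also that the conclusion of Lemma 9 holds. The true list $u$ is then a valid choice at Line 3. By (1), $\operatorname{dist}$ is subadditive under concatenation of lists, so it remains to show that $\operatorname{dist}(u,u')\le\varepsilon/2$.

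Define
$$g(x)=e^x\bigl(\#\{j:u_j>e^x\}-\#\{j:u'_j>e^x\}\bigr).$$
By (1), $\operatorname{dist}(u,u')=\|g\|_1$. An entry $y$ of either list contributes $\pm e^x\mathbf 1[x<\log y]$, which has total variation $2y$. Hence $g$ has total variation at most $4$, and
$$\int g(x)e^{itx}\,dx=\frac{\phi_u(t)-\phi_{u'}(t)}{1+it}.$$

Let $\chi_T(x)=T\chi(Tx)$. The bound on the variation gives $\|g-g*\chi_T\|_1\le4C/T=\varepsilon/4$. Fourier inversion and Proposition 10(a) give
$$\|g*\chi_T\|_\infty\le2TK\eta^{1/(4T)}\le2T/K,$$
where the last step uses $\eta\le N^{-1/4}$ and the definition of $K$.

Finally, $g$ vanishes for $x>0$, and $|g(x)|\le Ne^x$. Splitting the integral at $x=-2\Lambda$ yields
$$\|g\|_1\le\frac1N+\frac\varepsilon4+2\Lambda\cdot\frac{2T}K\le\frac1N+\frac\varepsilon4+\frac4{\Lambda^2}\le\frac\varepsilon2.\qquad∎$$

## 6 Solving $P^{\beta,\varepsilon}_{\tt gross}$ in the integer setting

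In this section we apply the earlier algorithms to the Hamiltonian $\beta H$. Thus $p=\mu^\Omega_\beta$, and every probability has the form $e^{-\beta j}/Z(\beta)$ for an integer $j\ge0$. Let $\theta=\theta(\beta)$, and choose $K$ so that $K\eta^\theta=\Lambda^{-2}$. That is,
$$K=(N^{\theta/2}/\Lambda^2)^{1/(1+\theta)},$$
which lies in $[1,N^{1/4}]$ for large $N$.

> **Algorithm 4:** Solving $P^{\beta,\varepsilon}_{\tt gross}$
>
> 1. Use Theorem 1(a) to find $\hat Z$ with $|\log\hat Z-\log Z(\beta)|\le\eta$. Call $e^{-\beta j}/\hat Z$ the *value of level* $j$, for $j=0,1,2,\dots$
> 2. Set $(S,\hat G)\leftarrow{\tt LightSums}(K)$.
> 3. Choose any light list $u'$ of level values with $|G_{u'}-\hat G|\le2\eta$ on $[1/\Lambda,\infty)$.
> 4. Use fresh samples to find estimates $\hat p(\omega)$ on $S$ with $\ell_1$ error at most $1/\Lambda$. Assign each nonzero $\hat p(\omega)$ to the level whose value is nearest on a logarithmic scale.
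> 5. Let $\hat\mu(j)$ be the sum of the entries of $u'$ at level $j$ and the estimates assigned to level $j$.

*Proof of Theorem 3(a).* Every line costs $\tilde O(N/K)=\tilde O(N^{1-\theta/(2+2\theta)})$. Suppose that Lines 1, 2 and 4 succeed. We show that $\|\hat\mu-\mu_\beta\|_1=O(1/(\beta\Lambda))$, which suffices for large $N$.

Consider first the states outside $S$. Let $u$ be their list of probabilities, and let $\tilde u=uZ(\beta)/\hat Z$. This is a light list of level values, and $\|\tilde u-u\|_1\le2\eta$. Since the entries of $u$ are at most $\tau/e$, for real $s\ge0$ we have
$$|G_{\tilde u}(s)-G_u(s)|\le(e^{s\eta}-1)e^{-s}\le\eta.$$
So $\tilde u$ is a valid choice at Line 3, and any valid choice $u'$ satisfies $|G_{\tilde u}-G_{u'}|\le4\eta$ on $[1/\Lambda,\infty)$.

Let $m_j$ and $m'_j$ be the sums of the entries of $\tilde u$ and $u'$ at level $j$. Then
$$\sum_j(m_j-m'_j)e^{-i\beta jt}=\hat Z^{it}\bigl(\phi_{\tilde u}(t)-\phi_{u'}(t)\bigr).$$
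By Proposition 10(b), the right side has modulus at most $8/\Lambda^2$ for all $t$. The same bound therefore holds for each Fourier coefficient $m_j-m'_j$. Levels $j>2\Lambda/\beta$ have value at most $2N^{-2}$, so they contribute at most $2/N$ to each list. Hence
$$\sum_j|m_j-m'_j|=O(1/(\beta\Lambda)).$$

Now consider a state $\omega\in S$ that is not assigned to level $H(\omega)$. Either $\hat p(\omega)=0$, or $|\log(\hat p(\omega)/p(\omega))|\ge\beta/2-\eta\ge\beta/4$. In both cases $|\hat p(\omega)-p(\omega)|\ge\beta p(\omega)/8$. Such states thus have total probability at most $8/(\beta\Lambda)$. So $S$ also contributes $O(1/(\beta\Lambda))$ to the error. ∎

## 7 The distance to uniformity

This problem is easier than $P_{\tt sorted}$ because it depends only on the middle line of the strip $0\le\operatorname{Re}s\le1$. On that strip the normalized power sums are bounded, even without removing the heavy states.

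*Proof of Theorem 4.* For a distribution $p$ on $\{1,\dots,N\}$, let $\Phi_p(s)=\frac1N\sum_{p(\omega)>0}(Np(\omega))^s$. By Jensen's inequality, $|\Phi_p|\le1$ on the strip. For $y>0$,
$$\min\{y,1\}=\frac1{2\pi}\int_{-\infty}^\infty\frac{y^{1/2+it}}{1/4+t^2}\,dt.$$
Hence the distance from $p$ to the uniform distribution is
$$1-\frac1N\sum_\omega\min\{Np(\omega),1\}=1-\frac1{2\pi}\int_{-\infty}^\infty\frac{\Phi_p(\frac12+it)}{1/4+t^2}\,dt.$$

Since $\Phi_p(s)=N^{s-1}M(s)$, solving $P^{\delta/2}_{\tt part}$ gives $\Phi_p$ on $[0,1]$ to error $\delta$. Choose any distribution $p'$ for which $\Phi_{p'}$ is within $\delta$ of this estimate, and return the distance from $p'$ to uniform.

Apply Lemma 6(c) to $\Phi_p-\Phi_{p'}$ for $|t|\le T$, and use the bound $2$ for $|t|>T$. The error is at most
$$2\delta^{\exp(-\pi T)}+\frac2{\pi T}.$$
This is at most $\varepsilon$ for $T=2/\varepsilon$ and $\delta=(\varepsilon/4)^{\exp(\pi T)}$. The cost follows from Theorem 1(a). ∎

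## 8 Lower bounds on sample complexity

An algorithm of cost at most $m/10$ can be stopped after $m$ queries, and it then still succeeds with probability at least $0.8$. So we may consider algorithms that make exactly $m$ queries and succeed with that probability. When bounding a Kullback–Leibler (KL) divergence, we condition on the algorithm's internal randomness.

### 8.1 Bounds for the partition function

*Proof of Theorem 1(b).* Take two states, with energies $0$ and $x$. Each of the three target quantities is strictly decreasing in $x$, with derivative bounded away from zero on $[1,2]$. So for a large constant $C$, the algorithm must distinguish $x=1$ from $x=1+C\varepsilon$. A query at $\beta$ has KL divergence $O(\varepsilon^2\beta^2e^{-\beta})=O(\varepsilon^2)$. Hence $m=\Omega(1/\varepsilon^2)$. This proves the theorem when $\varepsilon<N^{-1/2}$.

For $\varepsilon\ge N^{-1/2}$, let $H\equiv0$ and let $\Omega$ be a uniformly random set of size $k$. Here $k$ is either $k_0=\lfloor N/2\rfloor$ or $k_1=\lceil(1+10\varepsilon)k_0\rceil$. Each target quantity is $\log k$ or $\frac12\log k$, so the algorithm must distinguish the two cases.

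After $d$ distinct labels have been seen, the next label is a repeat with probability $d/k$. Given whether it is a repeat, its law does not depend on $k$. For $d\le N/8$, this step has KL divergence $O(\varepsilon^2d/N)$. So for $m\le N/8$ the total is $O(\varepsilon^2m^2/N)$. Hence $m=\Omega(\min\{N,\sqrt N/\varepsilon\})=\Omega(\sqrt N/\varepsilon)$. ∎

### 8.2 An extremal polynomial

For the rest of this section, let $\beta\in[1/\Lambda,1]$ and set
$$r=e^{-\beta},\quad\theta=\theta(\beta),\quad n=\lceil3\Lambda^2\rceil,\quad K=\Lambda N^{\theta/(2-\theta)},\quad\delta=(NK)^{-1/2}.$$
Since $\theta\le\beta/\pi$, we have $\theta/(2-\theta)\le0.19\beta$, and so $K\le N^{0.2}$. All asymptotic statements below are uniform in $\beta$.

**Lemma 11.** There is a real polynomial $F(v)=\sum_{j=0}^nf_jv^j$ such that
$$F(1)=0,\qquad\sum_j|f_j|\le\tfrac12,\qquad\max_{[0,1]}|F|\le\delta,\qquad\sum_j|f_j|r^j=20/K.$$

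*Proof.* Let $\xi=\frac2\pi\log(1/\delta)$, and define
$$R(v)=\delta\cos\Bigl(\xi\log\frac{1+\sqrt v}{1-\sqrt v}\Bigr).$$
This is even in $\sqrt v$, so it is analytic on the unit disc, with real Taylor coefficients $a_j$. The logarithm has imaginary part in $(-\frac\pi2,\frac\pi2)$. Therefore $|R|\le1$ on the disc, and $\sum a_j^2\le1$. On $[0,1)$ we have $|R|\le\delta$. For $b>0$,
$$R(-e^{-b})=\delta\cosh\bigl(2\xi\arctan e^{-b/2}\bigr)\ge\tfrac12\delta^{\theta(b)}.$$

Let $\rho=e^{-1/\Lambda}$. By Cauchy–Schwarz, $\sum_j|a_j|\rho^j\le\sqrt\Lambda$ and $\sum_{j\ge n}|a_j|\rho^j\le N^{-3}\sqrt\Lambda$. Since $\delta\ge1/N$ and $\theta'\le1/\pi$, we also have $R(-\rho r)\ge\frac12e^{-1/\pi}\delta^\theta$.

The truncation $R_1(v)=\sum_{j<n}a_j\rho^jv^j$ thus satisfies $|R_1|\le2\delta$ on $[0,1]$ and $R_1(-r)\ge\delta^\theta/4$. The polynomial
$$F(v)=\frac{(1-v)R_1(v)}{4\sqrt\Lambda}$$
has the first three properties. Moreover,
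$$\sum_j|f_j|r^j\ge F(-r)\ge\frac{\delta^\theta}{16\sqrt\Lambda}=\frac{\Lambda^{(1-\theta)/2}}{16K}\ge\frac{20}K$$
for large $N$. Scaling $F$ down gives equality. ∎

### 8.3 Bounds for the counts

Define a probability distribution $\nu$ on $\{0,\dots,n\}$ as follows. Put mass $|f_j|$ on each $j$, add mass $1/K$ at $0$, and put the remaining mass at $n$. Then $\nu^\pm(j)=\nu(j)\pm f_j$ are also probability distributions, and $\nu^\pm(0)\ge1/K$.

Under *prior* $\pm$, we take $\Omega=\{1,\dots,N\}$ and draw the energies independently from $\nu^\pm$. Let
$$\bar Z(v)=N\sum_j\nu(j)v^j\ \ge\ N/K\qquad(0\le v\le1).$$

Call an instance *typical* for prior $\pm$ if $\sum_j|c_j-N\nu^\pm(j)|\le N^{2/3}$. The left side has expectation at most $\sqrt{(n+1)N}$, so an instance is typical with probability $1-o(1)$. A typical instance has $c_0>0$, and hence $\min H=0$. For all $v\in[0,1]$ it also satisfies
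$$\Bigl|\sum_jc_jv^j-\bar Z(v)\Bigr|\le N^{2/3}+N\delta\le N^{-0.1}\,\bar Z(v). \tag{5}$$

**Lemma 12 (Indistinguishability).** There is an absolute constant $c>0$ with the following property. For any algorithm that makes $m\le cN/K$ queries, the distributions of its output under the two priors are within total variation distance $0.1$.

*Proof.* We implement the oracle in continuous time. While a query $\beta'$ is pending, put $v=e^{-\beta'}$, and give each label $\omega$ an exponential clock of rate $v^{H(\omega)}/\bar Z(v)$. The first label to ring has law $\mu^\Omega_{\beta'}$. It is returned as the answer, and the next query begins.

We stop at the $m$-th ring or at time $N/K$, whichever comes first. On a typical instance, the total rate is always at least $\frac12$ by (5). So, for small $c$, Markov's inequality shows that the time limit is reached with probability at most $0.02$ under either prior.

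Fix a transcript up to time $t$, including the ringing times. It determines the value $v(y)$ in force at each time $y\le t$. Given the energies, its likelihood is a product over the labels. Consider a label $\omega$ that rang at times $t_1,\dots,t_k$, and let $w_\omega=\prod_iv(t_i)$. If $\omega$ has energy $j$, its factor is proportional to
$$w_\omega^{\,j}\,e^{-L_j},\qquad\text{where}\quad L_j=\int_0^t\frac{v(y)^j}{\bar Z(v(y))}\,dy.$$
The energies are therefore independent given the transcript. Under prior $\pm$, the conditional rate at which $\omega$ rings is
$$\lambda_\omega^\pm(t)=\frac1{\bar Z(v(t))}\cdot\frac{A^\pm(w_\omega v(t))}{A^\pm(w_\omega)},\qquad\text{where}\quad A^\pm(w)=\sum_j\nu^\pm(j)\,w^je^{-L_j}.$$

Since $t\le N/K$, we have $L_0\le1$. The term $j=0$ then gives $A^\pm(w)\ge1/(eK)$. On the other hand, expanding $e^{-L_j}$ as a power series gives
$$A^+(w)-A^-(w)=2\sum_{k\ge0}\frac{(-1)^k}{k!}\int_{[0,t]^k}\frac{F\bigl(w\,v(y_1)\cdots v(y_k)\bigr)}{\bar Z(v(y_1))\cdots\bar Z(v(y_k))}\,dy_1\cdots dy_k .$$
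For $w\in[0,1]$, every argument of $F$ here lies in $[0,1]$. Thus $|A^+(w)-A^-(w)|\le2\delta e^{L_0}\le2e\delta$. It follows that, for every transcript,
$$\lambda^-_\omega(t)/\lambda^+_\omega(t)=1+O(K\delta),\qquad\text{where}\quad K\delta=\sqrt{K/N}=o(1).$$

By the likelihood formula for marked point processes [12], the KL divergence between the two transcript distributions is
$$\mathbb E^+\int\sum_\omega\lambda_\omega^+(t)\;\psi\Bigl(\frac{\lambda^-_\omega(t)}{\lambda^+_\omega(t)}\Bigr)\,dt,\qquad\psi(x)=x-1-\log x,$$
where the integral runs up to the stopping time. The factor $\psi$ is $O(K/N)$. The expectation of $\int\sum_\omega\lambda^+_\omega\,dt$ is the expected number of rings, which is at most $m$. So the divergence is $O(mK/N)=O(c)$. Pinsker's inequality and the bound on reaching the time limit complete the proof. ∎

**Proposition 13.** Take any typical instance for each prior. Let $\mu^\pm_\beta$ be their gross distributions at $\beta$, and let $p^\pm$ be their Gibbs distributions at $\beta$. Then
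$$\tfrac12\|\mu_\beta^+-\mu_\beta^-\|_1\ge0.8\qquad\text{and}\qquad\operatorname{dist}(p^+,p^-)\ge\beta/5.$$

*Proof.* Let $J=\{j:f_j>0\}$. Since $r^n\le1/K$, we have $21N/K\le\bar Z(r)\le22N/K$. Also,
$$\sum_{j\in J}\nu^+(j)r^j\ge\sum_j|f_j|r^j+F(r)\ge\frac{20}K-\delta,\qquad\sum_{j\in J}\nu^-(j)r^j\le\frac1K+r^n\le\frac2K.$$
Typicality and (5) now give
$$\mu^+_\beta(J)\ge\tfrac{20}{22}-o(1)>0.9,\qquad\mu^-_\beta(J)\le\tfrac2{21}+o(1)<0.1.$$
This proves the first bound.

For the second, pair the states of the two instances in sorted order. Consider a pair with probabilities $y^+,y^-$ whose first state has energy in $J$. There are two cases.

- The second state also has energy in $J$. Here we use $y^+\le y^-+|y^+-y^-|$.
- The second state has energy outside $J$, so the two energies differ by at least $1$. By (5), the two log partition functions differ by $O(N^{-0.1})$, which is at most $\beta/2$. Hence $|\log(y^+/y^-)|\ge\beta/2$, and $y^+\le(4/\beta)|y^+-y^-|$.

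Summing over these pairs gives $0.9\le0.1+(4/\beta)\operatorname{dist}(p^+,p^-)$. ∎

*Proof of Theorems 2(b) and 3(b).* Let $\varepsilon\le\frac14$. By Proposition 13, no vector solves $P^{\beta,\varepsilon}_{\tt gross}$ for typical instances of both priors. An algorithm for this problem therefore identifies the prior with probability $0.8-o(1)$ in each case. By Lemma 12, it needs
$$m>cN/K=cN^{1-\theta/(2-\theta)}/\Lambda.$$
This is Theorem 3(b).

For Theorem 2(b), take $\beta=\max\{11\varepsilon,1/\Lambda\}$ and use the Hamiltonians $\beta H$. Since $\beta/5>2\varepsilon$, a solution of $P^\varepsilon_{\tt sorted}$ again identifies the prior. Here $K\le\Lambda N^{0.19\beta}=O(\Lambda N^{3\varepsilon})$, so $m=\Omega(N^{1-3\varepsilon}/\Lambda)$. ∎

## Appendix A: Proofs of the analytic lemmas

**Proof of Lemma 5.** By Cauchy's estimates, the $j$-th Taylor coefficient of $\Phi$ at the midpoint of $I$ is at most $B(3\ell)^{-j}$. So the Taylor polynomial $P_0$ of degree $d$ satisfies, on $I$,
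$$|\Phi-P_0|\le3^{-d}B,\qquad|\Phi'-P_0'|=O(d\,3^{-d}B/\ell).$$
Thus $P-P_0$ is $O(\delta B)$ at the nodes. The Lebesgue constant of the Chebyshev nodes is $O(\log(d+1))$, so $P-P_0$ is $O(d\delta B)$ on all of $I$. Markov's inequality for polynomials bounds its derivative by $O(d^3\delta B/\ell)$. ∎

**Proof of Lemma 6.** The claims are trivial for $\delta\ge1$, so let $\delta<1$. By symmetry assume $t\ge0$.

The function $\log|D/2|$ is subharmonic and non-positive on each of the domains below. By the two-constants theorem, it is at most $h\log\delta$, where $h$ is the harmonic measure of the part of the boundary on which $|D|\le2\delta$. We use the identity $\arctan(1/\sinh y)=2\arctan e^{-y}$.

(a) In the quadrant $x,t>0$, the horizontal side has $h=\frac2\pi\arctan(x/t)$.

(b) By periodicity we may work in the half-strip $x>0$, $0<t<2\pi/\beta$. Its two horizontal sides together have
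$$h=1-\frac2\pi\arctan\frac{\sin(\beta t/2)}{\sinh(\beta x/2)}\ \ge\ \theta(\beta x).$$

(c) In the half-strip $0<x<1$, $t>0$, the base has $h=\frac2\pi\arctan\frac{\sin\pi x}{\sinh\pi t}$. At $x=\frac12$ this equals $\frac4\pi\arctan e^{-\pi t}$, which is at least $e^{-\pi t}$. ∎
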